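\documentclass{svproc}
\usepackage{amsmath,amssymb}
\newcommand{\dd}{{\rm d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{{\rm T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\mainmatter
\title{How much scale separation does efficient ensemble Kalman parameter estimation require?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Scale separation and efficient estimation}
\institute{}
\maketitle

\begin{abstract}
Subsampling, rough path corrections and data filtering remove the leading-order bias that arises when a drift parameter is estimated from data driven by fast coloured noise. They leave a bias of the order of the correlation time $\epsilon$, which dominates once the observation window $T$ exceeds $\epsilon^{-2}$. We ask how much scale separation is really needed when the fast process is unknown, apart from a range $\Lambda/\epsilon$ for its relaxation rates. For ergodic diffusions with nonlinear drift, we prove that efficient estimation is possible if and only if $\epsilon\log T\to0$. We also find the exact minimax variance when $\epsilon\log T$ has a positive limit. The information that survives is that of a model forecast with lead time $\frac12c_\Lambda\epsilon\log T$, where $c_\Lambda<1$ is a capacity of $\Lambda$. The bound is attained by an ensemble Kalman--Bucy filter with an all-pass data filter, whose ensemble variance is asymptotically exact in the frequentist sense.
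\keywords{parameter estimation, multi-scale data, ensemble Kalman filter, filtered data, local asymptotic minimax bounds}
\end{abstract}

\section{Introduction}

This note concerns the estimation of a drift parameter $\theta$ in a stochastic differential equation (SDE) from a record $X_t$, $t\in[0,T]$, which stems from a two-scale system whose noise has correlation time $\epsilon\ll1$. Maximum likelihood and the ensemble Kalman--Bucy filter (EnKBF) can then be biased even as $\epsilon\to0$ \cite{PPS,DFM,CNNR}. Reich \cite{Reich} examines three remedies from a frequentist point of view: subsampling, rough path corrections, and the exponential data filter of \cite{AGPSZ}. He finds that they perform alike on data driven by physical Brownian motion in a magnetic field \cite{FGL}, and he stresses that the fast process is usually unknown.

The three remedies have one more thing in common. However they are tuned, they can leave a bias of order $\epsilon$ (see Section \ref{sec:ex}), which exceeds the statistical error for $T\gg\epsilon^{-2}$. Is this a defect of the methods or a limitation of the data? How long may the record be before ignorance of the fast process costs accuracy, and what is the cost?

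We answer these questions for drifts $f_0+\theta g$ and diffusion constant $\gamma$. The fast process may have any dimension, and its relaxation rates lie in $\Lambda/\epsilon$ for a given compact set $\Lambda\subset\mathbb{C}$. The optimal asymptotic variance turns out to be $1/(T\,\cI(\tau))$ with
\begin{equation}\label{eq:main}
\cI(\tau)=\frac1\gamma\,\E\left|\,\E[g(X^\dagger_\tau)\mid X_0^\dagger]\,\right|^2,\qquad \tau=\frac{c_\Lambda}{2}\lim\epsilon\log T .
\end{equation}
Here $X^\dagger$ is the stationary solution of the SDE, and $\cI(0)$ is its Fisher information. The constant $c_\Lambda$ is defined by planar Brownian motion: started at a small $x>0$, it reaches $\Lambda$ before the imaginary axis with probability $c_\Lambda x+o(x)$. Thus records of any length $T=e^{o(1/\epsilon)}$ can be used without loss. If $c_\Lambda>0$, no estimator achieves this for longer records.

The closest earlier work is \cite{PRZ}. It proves that filtered-data estimators for coloured noise are unbiased in the iterated limit $T\to\infty$, $\epsilon\to0$, and formally derives a normal limit in a scalar linear case. Filtered data are instrumental variables, and lagged instruments are classical \cite{SS}. They have recently been applied at finite $\epsilon$ in \cite{DRLW}, with moment conditions that are exact for a single Ornstein--Uhlenbeck noise. The use of forecasts as instruments goes back to the efficiency bounds of \cite{Hansen,HHO} for moment conditions that hold exactly beyond a known lag. No such lag exists in our problem, and lagging is not optimal. Two analytic tools are also borrowed: Blaschke products built from equilibrium measures \cite{FM}, and the duality between exponential sums and analytic continuation \cite{BG}. To our knowledge, the sharp threshold, formula (\ref{eq:main}) and the filter which attains it are new, even for linear SDEs.

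Section \ref{sec:setting} introduces the data and the filtered EnKBF, and Section \ref{sec:freq} contains its frequentist analysis. We construct the optimal data filter in Section \ref{sec:filter} and prove the matching lower bound in Section \ref{sec:lower}. Examples and conclusions follow in Sections \ref{sec:ex} and \ref{sec:concl}.

\section{Ensemble Kalman estimation with filtered data}\label{sec:setting}

The reference model is the SDE
\begin{equation}\label{eq:ref}
\dd X^\dagger_t=f(X_t^\dagger,\theta^\dagger)\dd t+\gamma^{1/2}\dd W_t^\dagger,\qquad f(x,\theta)=f_0(x)+\theta g(x),
\end{equation}
in $\mathbb{R}^d$. The parameter ranges over a compact interval with $\theta^\dagger$ in its interior. We assume that $f_0$ and $g$ are smooth with bounded derivatives of all positive orders, that $g$ is not constant, and that $x^\T f(x,\theta)\le C-c|x|^2$ for all $x$ and $\theta$. Here and below, $c,C>0$ are generic constants. For matrices, $|\cdot|$ is the Frobenius norm and $\|\cdot\|$ the operator norm.

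Let $Q_u^\theta$ be the transition semigroup for the parameter $\theta$, and let $Q_u=Q_u^{\theta^\dagger}$. It is well known \cite{MSH} that (\ref{eq:ref}) has an invariant measure $\nu$ with full support and finite moments, and that
\begin{equation}\label{eq:erg}
|Q_u\phi(x)-\nu[\phi]|\le Ce^{-cu}(1+|x|^2)\quad\mbox{whenever }|\phi|\le1+|\cdot|^2 .
\end{equation}
The functions $Q_ug$ are smooth and Lipschitz, and It\^o's formula gives
\begin{equation}\label{eq:ito}
g(X_t^\dagger)=Q_\tau g(X^\dagger_{t-\tau})+\gamma^{1/2}\int_{t-\tau}^t\nabla Q_{t-u}g(X_u^\dagger)\,\dd W_u^\dagger .
\end{equation}
Hence
\begin{equation}\label{eq:info}
\cI(\tau):=\gamma^{-1}\nu\left[|Q_\tau g|^2\right]=\cI(0)-\int_0^\tau\nu\left[|\nabla Q_ug|^2\right]\dd u
\end{equation}
is continuous and non-increasing, with $\cI(0)>0$ and $\cI(\infty)=|\nu[g]|^2/\gamma$.

\subsection{Multi-scale data}

Fix a compact set $\Lambda\subset\mathbb{C}$, symmetric about the real axis and normalised by $\min_{s\in\Lambda}\re s=1$, and a constant $L\ge\nu[|x|^4]$. The data are generated by
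\begin{subequations}\label{eq:data}
\begin{align}
\dd X_t&=f(X_t,\theta)\dd t+D_t\,\dd W_t-B\,\dd P_t,\\
\dd P_t&=-\frac1\epsilon MP_t\,\dd t+\dd U_t ,
\end{align}
\end{subequations}
where $P_t\in\mathbb{R}^N$. The Brownian motion $W_t$, the continuous martingale $U_t$ and the progressively measurable matrix $D_t$ refer to a common filtration. We call (\ref{eq:data}) \emph{admissible} if $M$ is a normal matrix with spectrum in $\Lambda$, if
\[
\|B\|\le L,\qquad \operatorname{tr}\dd\langle U\rangle_t\le L\,\dd t,\qquad\|D_t-\gamma^{1/2}I\|\le L\epsilon ,
\]
and if $\E|X_0|^4\le L$ and $\E|P_0|^4\le L\epsilon^2$. Only $X_t$, $t\in[0,T]$, is observed. The dimension $N$ is arbitrary, and $N,M,B,D,U$ are unknown. The condition on $D_t$ says that the effective diffusion is known to leading order in $\epsilon$.

\begin{example}\label{ex:reich}
The two-scale model of \cite{Reich} has $f(x,\theta)=\theta Ax$, $N=d=2$, $U=W$, $B=D_t=\gamma^{1/2}I$ and
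\[
M=\begin{pmatrix}1&\beta\\-\beta&1\end{pmatrix}.
\]
Indeed, $\dd W_t-\dd P_t=\epsilon^{-1}MP_t\,\dd t$ in this case. The eigenvalues $1\pm i\beta$ record the friction and the magnetic field.
\end{example}

An \emph{admissible sequence} consists of $T\to\infty$, $\epsilon=\epsilon_T\to0$, $\theta=\theta_T\to\theta^\dagger$, and an arbitrary admissible system for each $T$. Statements that hold along all such sequences are thus uniform in the fast process.

\subsection{The filtered EnKBF}

By an \emph{all-pass function} we mean a finite Blaschke product $b$ whose zeros $s_j$ satisfy $\re s_j\ge1/2$ and are symmetric about the real axis. We write
\[
b(s)=\prod_j\frac{s_j-s}{s_j+s},\qquad\ell(b)=-b'(0)=\sum_j2\re\frac1{s_j},\qquad\|b\|_\Lambda=\max_\Lambda|b| .
\]
Note that $|b|=1$ on the imaginary axis and $|b|\le1$ to its right. We define a real kernel $\kappa$ through its Laplace transform,
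\begin{equation}\label{eq:k}
k(z)=\int_0^\infty\kappa(u)e^{-zu}\dd u=\frac{b(\epsilon z)}{1+\delta z},\qquad\delta=\epsilon^{1/4}.
\end{equation}
Given an input $y_t\in\mathbb{R}^d$ computed from the data up to time $t$, we set $G_t=\int_0^t\kappa(t-u)y_u\,\dd u$ and consider the mean-field equations
\begin{subequations}\label{eq:enkbf}
\begin{align}
\dd\Theta_t&=\frac{\sigma_t}{\gamma}G_t^\T\dd I_t,\\
\dd I_t&=\dd X_t-\tfrac12\left(f(X_t,\Theta_t)+f(X_t,\mu_t)\right)\dd t .
\end{align}
\end{subequations}
Here $\mu_t$ and $\sigma_t$ are the mean and variance of $\Theta_t$, and the prior is fixed. For $b=1$ and $y_t=g(X_t)=AX_t$, this is the filtered EnKBF of \cite{Reich} without added noise. The equations for $\mu_t$ and $\sigma_t$ integrate to
\begin{subequations}\label{eq:infoform}
\begin{align}
\frac1{\sigma_T}&=\frac1{\sigma_0}+\frac1\gamma\int_0^TG_t^\T g(X_t)\dd t,\\
\frac{\mu_T}{\sigma_T}&=\frac{\mu_0}{\sigma_0}+\frac1\gamma\int_0^TG_t^\T(\dd X_t-f_0(X_t)\dd t).
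\end{align}
\end{subequations}
We take this information form as the definition of $\mu_T$ and $\sigma_T$, with $\mu_T=\sigma_T=0$ if the right-hand side of (\ref{eq:infoform}a) vanishes. It remains meaningful if $1/\sigma_t$ passes through zero at an earlier time. Since $G_t$ is absolutely continuous, no rough path lift of the data is needed.

\section{Frequentist analysis}\label{sec:freq}

Inserting (\ref{eq:data}a) into (\ref{eq:infoform}) yields
\begin{equation}\label{eq:error}
\frac{\mu_T-\theta}{\sigma_T}=\frac{\mu_0-\theta}{\sigma_0}+\frac1\gamma\int_0^TG_t^\T D_t\,\dd W_t-\frac1\gamma\int_0^TG_t^\T B\,\dd P_t .
\end{equation}
We first collect some moment bounds. All constants are independent of $t$, $T\ge1$, $\epsilon\le1$ and the admissible system.

Since $p^\T Mp\ge|p|^2$, the drift of $|P_t|^4$ is at most $-4\epsilon^{-1}|P_t|^4+6L|P_t|^2$. The process $Y_t=X_t+BP_t$ satisfies $\dd Y_t=f(Y_t-BP_t,\theta)\dd t+D_t\dd W_t$, so the drift of $|Y_t|^4$ is at most $-c|Y_t|^4+C(1+|P_t|^4)$. It follows that, for $0\le u\le1$,
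\begin{equation}\label{eq:mom}
\E|P_t|^4\le C\epsilon^2,\qquad\E|X_t|^4\le C,\qquad\E|X_{t+u}-X_t|^2\le C(u+\epsilon).
\end{equation}
Let $\bar X^t$ solve (\ref{eq:ref}) from the value $X_t$ at time $t$, driven by $W$. Gronwall's inequality applied to $Y-\bar X^t$ gives, for every fixed $u\ge0$,
\begin{equation}\label{eq:couple}
\E|X_{t+u}-\bar X^t_{t+u}|^2\le C_u\left(\epsilon+|\theta-\theta^\dagger|^2\right).
\end{equation}

The last integral in (\ref{eq:error}) is the source of the bias. It is controlled by the size of $b$ on $\Lambda$.

\begin{lemma}\label{lem:fast}
If $y$ is progressively measurable and $\sup_t\E|y_t|^2\le C$, then
\[
\E\left|\int_0^TG_t^\T B\,\dd P_t\right|\le C\left(\epsilon^{3/8}T^{1/2}+\epsilon^{1/4}\|b\|_\Lambda T\right).
\]
\end{lemma}

\begin{proof}
Put $S=M/\epsilon$ and
\[
H(u)=\int_0^\infty\kappa(u+v)Se^{-vS}\dd v,\qquad V_t=\int_0^tH(t-u)^\T B^\T y_u\,\dd u .
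\]
Then $H$ commutes with $S$, and we have $H'=SH-\kappa S$ and $H(0)=Sk(S)$. The product rule for $V_t^\T P_t$ gives the exact decomposition
\begin{equation}\label{eq:decomp}
\int_0^TG_t^\T B\,\dd P_t=V_T^\T P_T-\int_0^Ty_t^\T BSk(S)P_t\,\dd t+\int_0^T(B^\T G_t-V_t)^\T\dd U_t .
\end{equation}
We bound the three terms in $L^1$.

First, $\|Se^{-vS}\|\le C\epsilon^{-1}e^{-v/\epsilon}$ and $\|\kappa\|_{L^2}^2=1/(2\delta)$. Minkowski's inequality yields $\int_0^\infty\|H\|^2\dd u\le C/\delta$. Hence $\E|V_T|^2\le CT/\delta$, and the first term is at most $C(T\epsilon/\delta)^{1/2}$ by (\ref{eq:mom}).

Second, $|z/(1+\delta z)|\le1/\delta$ for $\re z\ge0$, so that $\|Sk(S)\|\le\|b\|_\Lambda/\delta$ by normality. The second term is therefore at most $CT\epsilon^{1/2}\|b\|_\Lambda/\delta$.

Third, $B^\T G-V$ is the convolution of $B^\T y$ with $(\kappa I-H)^\T$. By the differential equation for $H$, the Laplace transform of $\kappa I-H$ is
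\[
(S-zI)^{-1}\left(Sk(S)-zk(z)I\right).
\]
Its norm on the imaginary axis is at most $2\epsilon/\delta$. By Plancherel's theorem and It\^o's isometry, the third term is at most $CT^{1/2}\epsilon/\delta$. It remains to insert $\delta=\epsilon^{1/4}$. \qed
\end{proof}

On the slow time scale, the filter merely delays its input. We write $\|v\|_T^2=T^{-1}\E\int_0^T|v_t|^2\dd t$.

\begin{lemma}\label{lem:avg}
Consider an admissible sequence and all-pass functions $b=b_T$ with $\epsilon\ell(b)\to\tau<\infty$. Let $\psi=Q_\tau g$ and suppose that $\|y-\psi(X)\|_T\to0$. Then, in $L^1$,
\[
\frac1T\int_0^T|G_t|^2\dd t\to\gamma\cI(\tau),\qquad\frac1T\int_0^TG_t^\T g(X_t)\dd t\to\gamma\cI(\tau).
\]
\end{lemma}

\begin{proof}
Let $v_t=\psi(X_t)$ on $[0,T]$ and $v_t=0$ elsewhere. We first show that
\begin{equation}\label{eq:delay}
\|G-v_{\cdot-\tau}\|_T\to0 .
\end{equation}
As $|k|\le1$, we may replace $y$ by $v$. From $\re s_j\ge1/2$ we get $\sum_j|s_j|^{-3}\le2\ell(b)$. Hence $|\log b(s)+\ell(b)s|\le C\ell(b)|s|^3$ for $|s|\le1/4$, and $k(i\eta)\to e^{-i\eta\tau}$ locally uniformly in $\eta\in\mathbb{R}$.

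Let $m_T(\dd\eta)=(2\pi T)^{-1}\E|\int v_te^{-i\eta t}\dd t|^2\dd\eta$. These measures have bounded mass, and (\ref{eq:mom}) gives
\[
\int2(1-\cos u\eta)\,m_T(\dd\eta)=\frac1T\,\E\int_{\mathbb{R}}|v_{t+u}-v_t|^2\dd t\le C(u+\epsilon).
\]
Averaging over $u\in[0,2/\Omega]$ shows that $m_T(|\eta|>\Omega)\le C(\Omega^{-1}+\epsilon)$ for $\Omega\ge2$. Therefore $\int|k(i\eta)-e^{-i\eta\tau}|^2m_T(\dd\eta)\to0$, which implies (\ref{eq:delay}).

Next let $\phi(x,x')$ have a gradient of at most linear growth. Fix $u\ge0$ and put $\phi_u(x)=Q_u[\phi(x,\cdot)](x)$. We claim that, in $L^1$,
\begin{equation}\label{eq:lln}
\frac1T\int_0^T\left\{\phi(X_t,X_{t+u})-\phi_u(X_t)\right\}\dd t\to0 .
\end{equation}
By (\ref{eq:couple}), we may replace $X_{t+u}$ by $\bar X_{t+u}^t$. The integrand is then bounded in $L^2$, is known at time $t+u$, and has conditional mean zero at time $t$. Its values at times more than $u$ apart are thus orthogonal, which proves (\ref{eq:lln}).

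Take $\phi=|\psi(x')|^2$ in (\ref{eq:lln}), and then let $u\to\infty$ using (\ref{eq:erg}). This shows that the time average of $|\psi(X_t)|^2$ tends to $\gamma\cI(\tau)$. For $\phi=\psi(x)^\T g(x')$ and $u=\tau$ we have $\phi_u=|\psi|^2$, so the time average of $\psi(X_t)^\T g(X_{t+\tau})$ has the same limit. Both assertions now follow from (\ref{eq:delay}). \qed
\end{proof}

By Lemma \ref{lem:avg} and the martingale central limit theorem, $T^{-1/2}\int_0^TG_t^\T D_t\dd W_t$ converges in law to ${\rm N}(0,\gamma^2\cI(\tau))$. Combining this with (\ref{eq:infoform}a), (\ref{eq:error}) and Lemma \ref{lem:fast}, we arrive at the following result.

\begin{proposition}\label{prop:freq}
Suppose that the assumptions of Lemmas \ref{lem:fast} and \ref{lem:avg} hold and that $\cI(\tau)>0$. Then $T\sigma_T\to1/\cI(\tau)$ in probability, and
\[
\mu_T-\theta_T=T^{-1/2}\xi_T+\mathcal{O}_{\mathbb{P}}\left(\epsilon^{1/4}\|b\|_\Lambda\right),
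\]
where $\xi_T$ converges in law to ${\rm N}(0,1/\cI(\tau))$.
\end{proposition}

\section{The optimal data filter}\label{sec:filter}

Proposition \ref{prop:freq} reduces the design of the filter to a deterministic problem. The bias is negligible if $\|b\|_\Lambda\le T^{-1/2}$, and the variance is smallest when the delay $\ell(b)$ is smallest.

For a compact subset $K$ of the open right half-plane, let $\omega_K(s)$ be the probability that planar Brownian motion started at $s$ meets $K$ before the imaginary axis. This function vanishes on the axis and extends harmonically across it by reflection. We define
\[
c_K=\lim_{x\downarrow0}\frac{\omega_K(x)}{x},\qquad\mbox{so that}\qquad\omega_K(s)=c_K\re s+\mathcal{O}(|s|^2).
\]
Comparison with the line $\re s=1$ gives $\omega_\Lambda(s)\le\re s$, and Hopf's lemma shows that $c_\Lambda<1$. The same lemma gives $c_\Lambda>0$ unless $\Lambda$ is polar. In particular, $c_\Lambda>0$ if $\Lambda$ contains a segment.

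We use two classical facts \cite{PS}. First, there is a finite positive measure $m_K$ on $\partial K$, the equilibrium measure, such that
\begin{equation}\label{eq:equil}
\omega_K(s)=\int\log\left|\frac{s+\bar v}{s-v}\right|m_K(\dd v)\quad(s\notin\partial K).
\end{equation}
Differentiating at zero gives $c_K=\int2\re(1/v)\,m_K(\dd v)$. Second, let $F$ be analytic with $|F|\le1$ on a closed half-plane containing $K$. The two-constants theorem states that $\log|F(s)|\le p\log\max_K|F|$, where $p$ is the probability of reaching $K$ from $s$ before leaving that half-plane.

\begin{proposition}\label{prop:cap}
Every all-pass function with $\|b\|_\Lambda\le T^{-1/2}$ satisfies $\ell(b)\ge\frac12c_\Lambda\log T$. Conversely, there are all-pass functions $b_T$ with
\begin{equation}\label{eq:bT}
\|b_T\|_\Lambda\le T^{-1/2},\qquad\ell(b_T)=\tfrac12\left(c_\Lambda+o(1)\right)\log T .
\end{equation}
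\end{proposition}

\begin{proof}
The two-constants theorem gives $\log|b(x)|\le-\frac12\omega_\Lambda(x)\log T$. Dividing by $x\downarrow0$ proves the first claim.

For the second, let $K$ be the closed $r$-neighbourhood of $\Lambda$, with $r\le1/2$. A Brownian path stopped at the axis is compact, so $\omega_K\downarrow\omega_\Lambda$ as $r\downarrow0$. These functions are harmonic and uniformly bounded near zero, and hence $c_K\to c_\Lambda$.

Now fix $r$, and approximate $m_K$ weakly by symmetric measures $n^{-1}\sum_j\delta_{s_j}$ on $\partial K$, $n\to\infty$. Let $b$ be the all-pass function with zeros $s_j$. The kernel in (\ref{eq:equil}) is continuous on $\Lambda\times\partial K$, and $\omega_K=1$ on $\Lambda$. Therefore
\[
-n^{-1}\log\|b\|_\Lambda\to1,\qquad n^{-1}\ell(b)\to c_K .
\]
For every $c'>c_\Lambda$ there is thus a fixed $b$ with $\ell(b)<c'\log(1/\|b\|_\Lambda)$. Its lowest power with norm at most $T^{-1/2}$ has delay at most $\frac12c'\log T+\ell(b)$. Letting $c'\downarrow c_\Lambda$ slowly with $T$ gives (\ref{eq:bT}). \qed
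\end{proof}

The estimator now consists of two steps.
\begin{enumerate}
\item Run (\ref{eq:infoform}) on $[0,\sqrt T]$ with $b=1$ and $y_t=g(X_t)$. Let $\tilde\theta$ be the resulting mean, projected onto the parameter interval.
\item Run (\ref{eq:infoform}) on $[0,T]$ with $b=b_T$. Use $y_t=0$ for $t<\sqrt T$, and afterwards the model forecast $y_t=Q^{\tilde\theta}_{\tau_T}g(X_t)$ with lead time $\tau_T=\epsilon\ell(b_T)$.
\end{enumerate}

\begin{proposition}\label{prop:upper}
Let $\frac12\epsilon\log T\to a\in[0,\infty)$ and $\tau=c_\Lambda a$, and suppose that $\cI(\tau)>0$. Along every admissible sequence, the two-step estimator satisfies
\[
\sqrt T(\mu_T-\theta_T)\to{\rm N}\left(0,1/\cI(\tau)\right)\ \mbox{in law},\qquad T\sigma_T\to1/\cI(\tau)\ \mbox{in probability}.
\]
In particular, the credible intervals of ${\rm N}(\mu_T,\sigma_T)$ have asymptotically exact frequentist coverage.
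\end{proposition}

\begin{proof}
Proposition \ref{prop:freq}, with horizon $\sqrt T$ and zero delay, shows that $\tilde\theta\to\theta^\dagger$ in probability. By Gronwall's inequality,
\[
|Q^{\tilde\theta}_{\tau_T}g(x)-Q_\tau g(x)|\le C\left(|\tilde\theta-\theta^\dagger|+|\tau_T-\tau|^{1/2}\right)(1+|x|).
\]
Since $\tilde\theta$ is bounded and $\tau_T\to\tau$, the bounds (\ref{eq:mom}) show that the input of the second step meets the assumptions of Lemmas \ref{lem:fast} and \ref{lem:avg}. Proposition \ref{prop:freq} applies again, and its remainder is $\mathcal{O}_{\mathbb{P}}(\epsilon^{1/4}T^{-1/2})$. \qed
\end{proof}

\begin{remark}
The filter is a cascade of $\mathcal{O}(\log T)$ linear differential equations. Since
\[
\frac{s_j-\epsilon z}{s_j+\epsilon z}=\frac2{1+\epsilon z/s_j}-1,
\]
each stage applies an exponential filter of possibly complex width $\epsilon/s_j$, doubles the output and subtracts the input.
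\end{remark}

\begin{remark}\label{rem:lag}
Section \ref{sec:freq} applies unchanged to $b(s)=e^{-\ell s}$, that is, to lagged data. Then $\|b\|_\Lambda\le T^{-1/2}$ requires $\ell\ge\frac12\log T$, which yields the information $\cI(a)$ in place of $\cI(c_\Lambda a)$. Lagging is therefore sufficient if $a=0$, but it incurs too long a delay otherwise.
\end{remark}

\section{Least favourable multi-scale data}\label{sec:lower}

We now show that no estimator does better. The idea is that the fast process can imitate the stochastic integral in (\ref{eq:ito}), so that a change in $\theta$ is visible only through the forecast term. Although each fast mode decays on the time scale $\epsilon$, superpositions with large coefficients can reproduce any memory kernel of a certain length. The next lemma identifies that length. We assume $c_\Lambda>0$ throughout this section.

\begin{lemma}\label{lem:approx}
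Let $a'>0$, and let $\phi\in L^2(0,\infty)$ be real and vanish outside $(0,c_\Lambda a')$. Then there are finite sums
\begin{equation}\label{eq:sums}
q_\epsilon(u)=\re\sum_j\alpha_je^{-s_ju/\epsilon},\qquad s_j\in\Lambda,\quad\alpha_j\in\mathbb{C},\quad\sum_j|\alpha_j|\le e^{a'/\epsilon},
\end{equation}
such that $q_\epsilon\to\phi$ in $L^2(0,\infty)$ and in $L^1(0,\infty)$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
The sums (\ref{eq:sums}) form a convex set. Suppose that its $L^2$-distance from $\phi$ is at least $\varrho>0$ along a sequence $\epsilon\to0$. By separation, there are real unit vectors $v_\epsilon\in L^2(0,\infty)$ whose Laplace transforms $\hat v_\epsilon$ satisfy
\[
\langle v_\epsilon,\phi\rangle\ge\varrho+e^{a'/\epsilon}\max_{s\in\Lambda}|\hat v_\epsilon(s/\epsilon)| .
\]
The function $s\mapsto\hat v_\epsilon(s/\epsilon)$ is thus bounded by $\|\phi\|_{L^2}e^{-a'/\epsilon}$ on $\Lambda$. By the Cauchy--Schwarz inequality, it is bounded by one on $\re s\ge\epsilon$.

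Fix $z$ with $\re z>1$. Let $p_\epsilon$ be the probability of reaching $\Lambda$ from $\epsilon z$ before the line $\re s=\epsilon$. Since $\omega_\Lambda\le\epsilon$ on this line, the strong Markov property gives $p_\epsilon\ge\omega_\Lambda(\epsilon z)-\epsilon$. For small $\epsilon$, the two-constants theorem yields
\[
\log|\hat v_\epsilon(z)|\le\left(\omega_\Lambda(\epsilon z)-\epsilon\right)\left(\log\|\phi\|_{L^2}-a'/\epsilon\right)\longrightarrow a'-c_\Lambda a'\re z .
\]
Let $v$ be a weak limit point of $v_\epsilon$ and put $\tau'=c_\Lambda a'$. Then $|e^{\tau'z}\hat v(z)|\le e^{a'}$ for $\re z>1$. On this half-plane, $e^{\tau'z}\hat v(z)$ differs by at most one from the entire function
\[
F(z)=\int_0^{\tau'}v(u)e^{(\tau'-u)z}\dd u .
\]
Moreover, $F$ is bounded for $\re z\le1$ and tends to zero as $z\to-\infty$. By Liouville's theorem $F=0$, so $v$ vanishes on $(0,\tau')$. This contradicts $\langle v,\phi\rangle\ge\varrho$ and proves convergence in $L^2$.

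Convergence in $L^1$ follows because $|q_\epsilon(u)|\le e^{(a'-u)/\epsilon}$, so that $\int_{a'}^\infty|q_\epsilon|\,\dd u\le\epsilon$. \qed
\end{proof}

Let $w\ge0$ be a bounded, continuous and even loss function which is non-decreasing on $[0,\infty)$. For given $\epsilon_T$, the local minimax risk of estimators $\hat\theta_T$ is
\[
\mathcal{R}(\hat\theta)=\lim_{h_0\to\infty}\liminf_{T\to\infty}\ \sup\ \E\,w\left(\sqrt T(\hat\theta_T-\theta)\right).
\]
The supremum is over $|\theta-\theta^\dagger|\le h_0T^{-1/2}$ and all admissible systems. We write $\mathcal{G}(J)=\E\,w(J^{-1/2}Z)$ with $Z\sim{\rm N}(0,1)$, and $\mathcal{G}(0)=\sup w$. Proposition \ref{prop:upper} shows that $\mathcal{R}(\mu)=\mathcal{G}(\cI(\tau))$.

We use the H\'ajek--Le Cam theorem \cite[Theorem 3.11.5]{VW} in the following form. Consider a family of models with parameters $\theta^\dagger+hT^{-1/2}$, $h\in\mathbb{R}$. Suppose that, under $h=0$, its log-likelihood ratios are $h\Delta_T-\frac12h^2J+o_{\mathbb{P}}(1)$, where $\Delta_T\to{\rm N}(0,J)$ in law and $J>0$. Then, for any estimators, the supremum over finite sets of $h$ of the lower limit of the maximal risk is at least $\mathcal{G}(J)$.

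\begin{proposition}\label{prop:lower}
Let $\frac12\epsilon\log T\to a\in[0,\infty]$ and $\tau=c_\Lambda a$. Every sequence of estimators satisfies
\[
\mathcal{R}(\hat\theta)\ge\mathcal{G}(\cI(\tau)).
\]
If $a>0$ and only systems with $D_t\equiv\gamma^{1/2}I$ are admitted, then $\mathcal{R}(\hat\theta)\ge\mathcal{G}(J)$ still holds for some $J<\cI(0)$ which does not depend on $\hat\theta$.
\end{proposition}

\begin{proof}
For $a=0$, the bound is the classical one for (\ref{eq:ref}) \cite{Kut}. Let $0<a'<a$ and $\tau'=c_\Lambda a'$. Consider a finite sum
\[
\Phi(u,x)=\sum_l\phi_l(u)\Psi_l(x),
\]
where the $\phi_l\in L^2$ vanish outside $(0,\tau')$ and the $\Psi_l$ are bounded Lipschitz functions with values in $\mathbb{R}^{d\times d}$. Replace each $\phi_l$ by its approximation $q_l$ from Lemma \ref{lem:approx}. After relabelling, this gives a kernel
\[
q(u,x)=\sum_j\re\left(\alpha_je^{-s_ju/\epsilon}\right)\Psi_{l_j}(x),\qquad\sum_j|\alpha_j|\le Ce^{a'/\epsilon}=o(T^{1/2}),
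\]
with $\alpha_j\ne0$ and $\int_0^\infty\sup_x\|q(u,x)\|\dd u\le C$. For $h\in\mathbb{R}$ put $h_T=hT^{-1/2}$, and consider
\begin{subequations}\label{eq:lf}
\begin{align}
\dd X_t&=f(X_t,\theta^\dagger+h_T)\dd t-h_T\zeta_t\,\dd t+\gamma^{1/2}\dd W_t,\qquad X_0\sim\nu,\\
\zeta_t&=\gamma^{1/2}\int_0^tq(t-u,X_u)\,\dd W_u .
\end{align}
\end{subequations}

\emph{Admissibility.} Let $\chi_j=T^{-1/4}|\alpha_j|^{1/2}$ and define $p^j_t\in\mathbb{C}^d$ by
\[
\dd p^j_t=-\frac{s_j}\epsilon p_t^j\,\dd t+\chi_j\Psi_{l_j}(X_t)\dd W_t,\qquad p_0^j=0 .
\]
Then $\zeta_t=\gamma^{1/2}\sum_j\re(\alpha_jp^j_t)/\chi_j$, so (\ref{eq:lf}) is an SDE with Lipschitz coefficients. Let $P_t$ collect the real and imaginary parts of all $p_t^j$. It satisfies (\ref{eq:data}b) with a normal matrix $M$ whose eigenvalues are $s_j,\bar s_j\in\Lambda$. Substituting $p^j_t\dd t=(\epsilon/s_j)(\chi_j\Psi_{l_j}\dd W_t-\dd p_t^j)$ turns (\ref{eq:lf}a) into (\ref{eq:data}a) with
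\[
D_t=\gamma^{1/2}\left(I-h_T\int_0^\infty q(u,X_t)\dd u\right),\qquad BP_t=-h_T\gamma^{1/2}\sum_j\re\frac{\epsilon\alpha_jp_t^j}{s_j\chi_j}.
\]
Both $\|B\|^2$ and $\operatorname{tr}\dd\langle U\rangle_t/\dd t$ are $\mathcal{O}(T^{-1/2}\sum_j|\alpha_j|)=o(1)$. Furthermore, $\|D_t-\gamma^{1/2}I\|=\mathcal{O}(T^{-1/2})=o(\epsilon)$. For each $h$, the system is thus admissible once $T$ is large.

\emph{Likelihood.} Write $\gamma^{1/2}\dd W_t^\dagger=\dd X_t-f(X_t,\theta^\dagger)\dd t$ and $r_t^h=g(X_t)-\zeta_t$. Then $\gamma^{1/2}\dd W_t=\gamma^{1/2}\dd W_t^\dagger-h_Tr_t^h\dd t$. Hence $r^h$ is the non-anticipating functional of the data determined by
\[
r_t^h=r_t^0+h_T\int_0^tq(t-u,X_u)r_u^h\,\dd u,\qquad r^0_t=g(X_t)-\gamma^{1/2}\int_0^tq(t-u,X_u)\dd W_u^\dagger .
\]
The integral $\int_0^T|r_t^h|^2\dd t$ is almost surely finite under both $h$ and $0$. By Girsanov's theorem, the log-likelihood ratio of $h$ against $0$ is
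\begin{equation}\label{eq:llr}
\frac{h_T}{\gamma^{1/2}}\int_0^T(r_t^h)^\T\dd W_t^\dagger-\frac{h_T^2}{2\gamma}\int_0^T|r_t^h|^2\dd t .
\end{equation}
Under $h=0$, the process $X$ is the stationary solution of (\ref{eq:ref}). Define $\bar r$ like $r^0$, but with $\Phi$ in place of $q$. It\^o's isometry gives $\|r^0-\bar r\|_T\to0$. Young's inequality, applied pathwise, gives $\|r^h-r^0\|_T\le C|h_T|\,\|r^0\|_T\to0$. For $t\ge\tau'$, the process $\bar r_t$ is stationary and ergodic, and (\ref{eq:ito}) shows that
\begin{equation}\label{eq:JPhi}
J_\Phi:=\gamma^{-1}\E|\bar r_t|^2=\cI(\tau')+\int_0^{\tau'}\nu\left[|\nabla Q_ug-\Phi(u,\cdot)|^2\right]\dd u .
\end{equation}
By the ergodic theorem and the martingale central limit theorem, (\ref{eq:llr}) has the required expansion with $J=J_\Phi$. Thus $\mathcal{R}(\hat\theta)\ge\mathcal{G}(J_\Phi)$ whenever $J_\Phi>0$. The kernels $\Phi$ are dense in $L^2((0,\tau')\times\mathbb{R}^d,\dd u\otimes\nu)$, so we may let $J_\Phi\downarrow\cI(\tau')$. Letting $a'\uparrow a$ proves the first claim.

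\emph{Exactly known diffusion.} Now use only functions with $\int\phi_l\,\dd u=0$. Let $q_*$ approximate the indicator function of $(0,\tau')$ as in Lemma \ref{lem:approx}, and replace $q_l$ by $q_l-(\int q_l/\int q_*)\,q_*$. The ratio tends to zero by $L^1$-convergence, so all estimates above persist. Now $D_t\equiv\gamma^{1/2}I$.

These $\Phi$ are dense among the kernels with mean zero in $u$, and $\Phi=0$ gives $J_\Phi=\cI(0)$. By (\ref{eq:JPhi}), one of them has $0<J_\Phi<\cI(0)$, unless $\nabla Q_ug$ is independent of $u\in[0,\tau']$. In the latter case $Q_{\tau'}g-g$ is constant with $\nu$-mean zero, so $Q_{\tau'}g=g$. Then $g$ is constant by (\ref{eq:erg}), which we have excluded. \qed
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} together establish (\ref{eq:main}). They also locate the threshold. For given $\epsilon_T\to0$, call an estimator \emph{efficient} if $\sqrt T(\hat\theta_T-\theta_T)\to{\rm N}(0,1/\cI(0))$ in law along every admissible sequence.

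\begin{proposition}\label{prop:threshold}
An efficient estimator exists if and only if $\epsilon\log T\to0$. This remains true if only systems with $D_t\equiv\gamma^{1/2}I$ are admitted.
\end{proposition}

\begin{proof}
Sufficiency is Proposition \ref{prop:upper} with $a=0$. If $\epsilon\log T\not\to0$, pass to a subsequence with $a\in(0,\infty]$ and take $w$ strictly increasing on $[0,\infty)$. An efficient estimator would have risk $\mathcal{G}(\cI(0))<\mathcal{G}(J)$, contradicting Proposition \ref{prop:lower}. \qed
\end{proof}

\begin{remark}
The laws of (\ref{eq:lf}) are contiguous to that of the reference SDE, so no diagnostic computed from the data detects them consistently. If $f$ is linear, then $\nabla Q_ug$ does not depend on $x$ and the $\Psi_l$ can be taken constant. The least favourable systems are then Gaussian, and $M$ consists of $2\times2$ friction and field blocks as in Example \ref{ex:reich}. Their number is allowed to grow with $T$, and the lower bound says nothing about a fast model of fixed, known dimension.
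\end{remark}

\section{Examples}\label{sec:ex}

We first verify the claim about the three techniques of \cite{Reich} made in the introduction. Consider the scalar version of Example \ref{ex:reich}, with $A=-1$, $M=1$ and $0<\epsilon\theta<1$. Its stationary autocovariance is
\[
\rho(u)=\frac{\gamma}{2\theta(1-\epsilon^2\theta^2)}\left(e^{-\theta u}-\epsilon\theta e^{-u/\epsilon}\right),\qquad u\ge0 .
\]
The ergodic theorem gives the following limits of the estimators as $T\to\infty$ for fixed $\epsilon$.
\begin{itemize}
\item The rough path correction with known $M$ yields $\gamma/(2\rho(0))=\theta(1+\epsilon\theta)$.
\item Subsampling yields the average of $-\rho'/\rho(0)$ over $[0,\Delta t]$. This is at most $\max_u(-\rho'(u))/\rho(0)=\theta(\epsilon\theta)^{\epsilon\theta/(1-\epsilon\theta)}\le\theta/(1+\epsilon\theta)$.
\item Data filtering yields $\theta(1-r)/(1-\epsilon\theta r)$ with $r=k(1/\epsilon)/k(\theta)$. For an exponential filter of any width, $r\in[\epsilon\theta,1]$, and the limit is again at most $\theta/(1+\epsilon\theta)$.
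\end{itemize}
In each case the relative bias is at least $\epsilon\theta/(1+\epsilon\theta)$.

Next we evaluate $c_\Lambda$ in two cases. If $\Lambda=\{s:|s_0-s|\le\varrho|s_0+s|\}$ is a disc, then $\omega_\Lambda=\log|b|/\log\varrho$ outside $\Lambda$, with $b(s)=(s_0-s)/(s_0+s)$. Hence $c_\Lambda=2/(s_0\log(1/\varrho))$, and the optimal filter repeats a single stage.

Without a magnetic field, $M$ is symmetric and we may take $\Lambda=[1,R]$. The Schwarz--Christoffel map of the first quadrant onto a rectangle gives
\[
\omega_\Lambda(s)=\frac1{\mathsf{K}(1/R)}\re\int_0^s\frac{\dd v}{\sqrt{(1-v^2)(1-v^2/R^2)}},\qquad c_\Lambda=\frac1{\mathsf{K}(1/R)},
\]
where $\mathsf{K}(1/R)$ is the complete elliptic integral of the first kind with modulus $1/R$. As $R\to\infty$, $c_\Lambda$ increases to $2/\pi$. The optimal lead time is then $\pi^{-1}\epsilon\log T$, compared with $\frac12\epsilon\log T$ for the lagged data of Remark \ref{rem:lag}.

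Finally, let $f(x,\theta)=\theta Ax$ with $\theta^\dagger=\gamma=1$ and
\[
A=-\frac12\begin{pmatrix}1&-1\\1&1\end{pmatrix},
\]
as in the numerical experiment of \cite{Reich}. Then $\nu={\rm N}(0,I)$, $Q_\tau g(x)=Ae^{\tau A}x$ and $\cI(\tau)=e^{-\tau}$. As long as $\epsilon\log T$ stays bounded, the minimax asymptotic variance is
\[
(1+o(1))\,T^{-1+c_\Lambda\epsilon/2}.
\]
At $\epsilon=0.01$ and $T=10^8$, the leading term exceeds $1/T$ by less than ten per cent for every $\Lambda$. If instead $\epsilon\log T\to\infty$ and $c_\Lambda>0$, then $\cI(\infty)=0$, and Proposition \ref{prop:lower} rules out uniform $\sqrt T$-consistency altogether.

\section{Conclusions}\label{sec:concl}

The restriction $T\ll\epsilon^{-2}$ shared by subsampling, rough path corrections and exponential filtering is not inherent in multi-scale data. An unknown fast process acts statistically like a delay of length $\frac12c_\Lambda\epsilon\log T$. An EnKBF which passes a model forecast through an all-pass filter loses no more than this, and its ensemble variance reports the loss correctly.

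Several questions remain open. For an exactly known diffusion matrix we have found the threshold, but not the minimax constant beyond it. Our results concern the information form (\ref{eq:infoform}), and a particle implementation of (\ref{eq:enkbf}) would have to guard against transient sign changes of $1/\sigma_t$. It would also be of interest to extend (\ref{eq:main}) to multiplicative limiting noise and to deterministic fast dynamics.

\end{document}
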